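# Asymptotically optimal Clifford schedules for fermionic partial tomography

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, for every fixed $k$ and to leading order in the number of modes $n$, how many nonadaptive Clifford measurement settings are needed to learn fermionic $k$-body correlations. For arbitrary states the minimum is $(1+o(1))\binom{2n}{2k}/\binom nk$. At $k=2$ this equals $(4/3+o(1))n^2$, which answers a question of Bonet-Monroig, Babbush, and O'Brien. Independent random Gaussian Clifford settings need $(2k+o(1))\ln n$ times as many circuits. For the class of states commuting with particle number, the minimum falls to $(1+o(1))\binom nk$. Under the Jordan–Wigner mapping, both optima are attained by explicit lists of fermionic swap networks followed by single-qubit Pauli measurements. These two results are asymptotic, with error terms that decay as a power of $1/\log n$. For every $n\ge 2k$, we also give a distribution over the same circuits whose squared shadow norm on the target monomials is at most $(2n+1)/(2n+1-4k)$ times that of the Gaussian Clifford ensemble.

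*Introduction.*—Energies, correlation functions, and many error-mitigation procedures in fermionic simulation are computed from $k$-body reduced density matrices ($k$-RDMs). On $n$ modes these involve $\Theta(n^{2k})$ Majorana monomials, of which only $O(n^k)$ can commute with one another. A basic question is how few commuting groups suffice.

Bonet-Monroig *et al.* [1] showed that $\binom{2n}{2k}/\binom nk$ groups are necessary for large $n$, and attained this bound for $k=1$. For $k=2$ they used about $\frac{10}{3}n^2$ groups against a lower bound of about $\frac43n^2$, and asked whether the gap could be narrowed. Later algebraic constructions treat the terms of real molecular Hamiltonians [2] and monomials of degree at most four or six [3].

Zhao, Rubin, and Miyake [4] reached every $k$ through classical shadows [5]. A random Gaussian Clifford circuit measures each degree-$2k$ monomial with probability $\binom nk/\binom{2n}{2k}$, which solves the fractional version of the covering problem (see also Refs. [6,7]). They also studied a cheaper ensemble, consisting of mode permutations followed by Pauli measurements, and reported that it needs roughly two to five times more repetitions. To our knowledge, the best bound on the number of groups for general $k$ has remained the $O(n^k\log n)$ obtained by random sampling, and the leading constant has not been determined for any $k\ge2$.

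Here we determine the constant for all $k$, with and without particle-number symmetry. In both cases the cheaper circuits of Ref. [4] are enough. The main step converts a small schedule that measures its observables many times into a large schedule that measures almost all of its observables once. It adapts the block-spreading method of Wilson and Blanchard from design theory [8].

*Majorana operators and measurement schedules.*—Each mode $p$ carries two *labels* $(p,\alpha)$, where $\alpha\in\{0,1\}$ is the *flavor*, and
$$\gamma_{p,\alpha}=(-i)^\alpha\big(a_p+(-1)^\alpha a_p^\dagger\big).\tag{1}$$
For a set $T$ of labels, $\Gamma_T$ is the product of the corresponding operators, with a phase that makes it Hermitian. Its degree is $|T|$. The *targets* are the monomials of degree $2,4,\dots,2k$. We write
$$\lambda_{n,k}=\binom nk\Big/\binom{2n}{2k}=\frac{(2k-1)!!}{(2n-1)(2n-3)\cdots(2n-2k+1)}.\tag{2}$$

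A *setting* is the joint measurement of a commuting group of monomials. This is what a Clifford circuit followed by computational-basis readout performs, under any mapping of Majorana operators to Pauli strings. A *schedule* is a list of settings fixed in advance. It *determines* the targets on a class of states if any two states of that class with identical outcome distributions have identical target expectations.

Let $C(n,k)$ be the least size of such a schedule for the class of all states. Every target must then belong to some setting, since otherwise the states $2^{-n}(1\pm\Gamma_T)$ cannot be distinguished. Thus $C(n,k)$ is the least number of commuting groups covering the targets.

A *swap circuit* permutes the modes and then measures each Jordan–Wigner qubit in the $X$, $Y$, or $Z$ basis. The permutation takes at most $n$ layers of nearest-neighbor fermionic swaps [9]. These are the circuits of the ensemble $\mathcal U_{\rm NC}$ in Ref. [4], except that we also allow odd permutations.

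*Cost of a random schedule.*—The practical protocol of Ref. [4] fixes an integer $r$ and draws independent Gaussian Clifford circuits until each target has appeared $r$ times. Let $K_r$ be the number of draws.

**Proposition 1.** *For fixed $k$ and $r$, the ratio $K_r/(\lambda_{n,k}^{-1}\ln n)$ tends to $2k$ in probability as $n\to\infty$.*

The proof is in Sec. E of the Supplemental Material (SM). Removing the logarithm from this protocol therefore requires coordinating the settings.

*Optimal schedules with swap circuits.*—Our first main result removes the logarithm together with any constant overhead. Set $\delta_n=(\ln n)^{-1/(2k+3)}$. Constants in $O(\cdot)$ may depend on $k$.

**Theorem 2.** *For fixed $k$ and all sufficiently large $n$,*
$$\lambda_{n,k}^{-1}\le C(n,k)\le\big(1+O(\delta_n)\big)\lambda_{n,k}^{-1}.\tag{3}$$
*The upper bound is attained by swap circuits, which can be listed deterministically in time polynomial in $n$.*

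The lower bound is the known one [1,10]. The construction is given in SM Sec. B. Since a setting contains at most $\binom nk$ monomials of degree $2k$, this schedule measures all but an $O(\delta_n)$ fraction of them exactly once.

The difficulty is already visible at $k=2$. A setting pairs up the Majorana operators, and $\gamma_a\gamma_b\gamma_c\gamma_d$ is measured by any of three pairings. A schedule containing every two disjoint pairs wastes a factor of three. An optimal schedule must select one pairing for almost every quadruple, and the selections must fit together into nearly perfect matchings.

We divide the modes into blocks and identify each block with a vector space $G$ over a finite field. A matching of blocks lifts to a matching of modes by joining $x$ to $t_e-x$ along each matched pair $e$. A monomial at positions $x_1,\dots,x_{2k}$ in distinct blocks then has a *checksum*, which is one coordinate of $\sum_i x_i=\sum_e t_e$. The checksum does not depend on the pairing, so we can assign each of its values to just one block matching. A linear code supplies exactly the lifts needed to meet all these assignments at once.

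Monomials with two indices in the same block are treated separately. Pairing the two closest indices leaves few possibilities for their difference, so these monomials need only $o(n^k)$ further settings.

*Reduction based on particle-number symmetry.*—Let $N=\sum_p a_p^\dagger a_p$. Let $C_N(n,k)$ be the least size of a schedule that determines the targets on all states commuting with $N$. For such states, the targets carry the same information as the $j$-RDMs with $j\le k$.

**Theorem 3.** *For fixed $k$ and all sufficiently large $n$,*
$$\binom nk\le C_N(n,k)\le\big(1+O(\delta_n)\big)\binom nk.\tag{4}$$
*The upper bound is attained by swap circuits, which can be listed deterministically in polynomial time. Each target expectation is a linear combination of $O(1)$ measured expectations with coefficients of size $O(1)$.*

The proof is in SM Sec. C. The schedule applies in particular to states of fixed particle number. The lower bound allows arbitrary postprocessing, but it uses mixtures of different particle numbers.

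The ratio of the two optima tends to $4^k/\binom{2k}{k}\approx\sqrt{\pi k}$. This is the factor that accompanies $\binom nk$ in the shadow norm of Ref. [4]. Number symmetry removes it from the circuit count.

*Randomized measurements with reweighted swap circuits.*—The preceding theorems concern large $n$. At finite sizes, most of the sampling overhead of swap circuits can be removed by changing their distribution. Biasing was suggested as a future direction in Ref. [4], following Ref. [11].

For $n\ge2k$, define an ensemble $\mathcal W_{n,k}$ as follows.

1. Draw $\zeta\in[0,1]$ with density proportional to $\zeta^{-1/2}(1-\zeta)^{n-2k}$.
2. Mark each mode independently with probability $\zeta$.
3. Place the unmarked modes first, in uniformly random order, and measure each in $X$ or $Y$ according to an independent fair coin. Measure the marked modes in $Z$.

**Theorem 4.** *Under the Jordan–Wigner mapping, for all $n\ge2k$ and every monomial of degree $2j$ with $1\le j\le k$,*
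$$\|\Gamma_T\|^2_{\mathcal W_{n,k}}\le\kappa_{n,k}\,\lambda_{n,j}^{-1},\qquad \kappa_{n,k}=\frac{2n+1}{\sqrt{(2n-2k+1)(2n-4k+1)}}.\tag{5}$$

The derivation is in SM Sec. D. For comparison, the Gaussian Clifford ensemble has squared shadow norm $\lambda_{n,j}^{-1}$. The bound proved in Ref. [4] for uniform swap circuits exceeds $\lambda_{n,k}^{-1}$ by a factor tending to $(9/4)^k$, whereas $\kappa_{n,k}\to1$ whenever $k=o(n)$.

*Comparison of costs.*—The table lists the leading terms of the circuit counts, together with the bound of Theorem 4 at $n=20$, rounded upward.

| $k$ | Random schedule $K_r$, fixed $r$ | $C(n,k)$ | $C_N(n,k)$ | $\kappa_{20,k}$ |
|---|---|---|---|---|
| 2 | $\frac{16}{3}n^2\ln n$ | $\frac43n^2$ | $\frac12n^2$ | 1.18 |
| 3 | $\frac{16}{5}n^3\ln n$ | $\frac8{15}n^3$ | $\frac16n^3$ | 1.29 |
| 4 | $\frac{128}{105}n^4\ln n$ | $\frac{16}{105}n^4$ | $\frac1{24}n^4$ | 1.43 |

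Theorems 2 and 3 count distinct circuits. To estimate every target to precision $\varepsilon$ with high probability, it suffices to repeat each circuit $O(\varepsilon^{-2}\log n)$ times. The total number of copies thus has the same order as in Ref. [4].

*Conclusions.*—For every fixed $k$, the counting bounds on Clifford schedules are asymptotically exact, with or without number symmetry. General Clifford circuits offer no leading-order advantage over swap networks with Pauli readout.

The convergence we prove is slow, and we do not claim that the lifted schedules beat existing ones at present experimental sizes. Theorem 4 is the result that applies at those sizes. It remains open whether the relative errors in Eqs. (3) and (4) can be made polynomially small. Our lower bounds do not address non-Clifford measurements.

---

# Supplemental Material

## A. Additional notation

We write $x^{\underline m}=x(x-1)\cdots(x-m+1)$ and $x^{\overline m}=x(x+1)\cdots(x+m-1)$. Empty products and $(-1)!!$ equal $1$. For a set $R=\{p_1<\dots<p_{2k}\}$ of modes and $\alpha\in\mathbb F_2^{2k}$, put
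$$T(R,\alpha)=\{(p_i,\alpha_i):1\le i\le2k\}.$$
A mode is *single* or *double* in $T$ if $T$ contains one or both of its labels, respectively.

A *matching* is a collection of disjoint pairs of labels, which need not use every label. It *covers* $T$ if $T$ is a union of its pairs. Its *mode graph* has the modes as vertices and one edge for each pair, with $\{(p,0),(p,1)\}$ forming a loop. We call the matching *acyclic* if this graph has no cycles other than loops, where two parallel edges count as a cycle. The components are then isolated loops and paths, possibly of one vertex.

The next lemma is the familiar pairing structure of the Kitaev chain [12].

**Lemma 5.** *For every acyclic matching, one swap circuit measures all the monomials it covers.*

*Proof.* Order the modes so that each path occupies consecutive positions, in path order. Each mode $p$ on a path has an entering flavor $\alpha_p$ and a leaving flavor $1-\alpha_p$. The pairs along the path are $\{(p,1-\alpha_p),(p+1,\alpha_{p+1})\}$.

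Put $\sigma^0=X$ and $\sigma^1=Y$. The Jordan–Wigner mapping gives $\gamma_{p,\alpha}=\big(\prod_{l<p}Z_l\big)\sigma_p^\alpha$, so
$$\gamma_{p,1-\alpha_p}\,\gamma_{p+1,\alpha_{p+1}}\propto\sigma_p^{\alpha_p}\sigma_{p+1}^{\alpha_{p+1}},\qquad\gamma_{p,0}\gamma_{p,1}\propto Z_p.$$
Measuring $\sigma_p^{\alpha_p}$ on the paths and $Z_p$ on the loops therefore measures every pair, and hence every product of pairs. ∎

A *chain* on $m$ modes is an ordering of the modes with an entering flavor for each. There are $2^m m!$ chains. Each defines an acyclic matching consisting of one path.

**Lemma 6.** *An acyclic matching with $\ell$ pairs and no loops is contained in a uniformly random chain on $m$ modes with probability $1/(2^\ell m^{\underline\ell})$.*

*Proof.* The matching divides the modes into $m-\ell$ paths, each with two unused labels. A chain containing it is specified by ordering these paths and choosing the label through which each is entered. There are $2^{m-\ell}(m-\ell)!$ choices. ∎

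The set $T(R,\alpha)$ has $(2k-1)!!$ pairings, and a chain contains at most one of them. Hence a random chain on $B\ge 2k$ modes covers it with probability
$$\pi_B=\frac{(2k-1)!!}{2^kB^{\underline k}}\ge\frac{(2k-1)!!}{(2B)^k}.\tag{A1}$$

## B. Computations with lifted matchings

This section proves Theorem 2. We recall the lower bound in Sec. B.1 and cover monomials with nearby indices in Sec. B.2. Section B.3 constructs the lifts, and Sec. B.4 chooses the parameters.

### 1. The counting bound

**Proposition 7** (Deza, Erdős, and Frankl [10]). *Fix $w$ and $\mathcal L\subseteq\{0,\dots,w-1\}$. For all sufficiently large $v$, a family of $w$-subsets of a $v$-set whose pairwise intersection sizes lie in $\mathcal L$ has at most $\prod_{\ell\in\mathcal L}(v-\ell)/(w-\ell)$ members.*

Two even monomials commute exactly when their label sets have even intersection. Take $v=2n$, $w=2k$, and $\mathcal L=\{0,2,\dots,2k-2\}$. For large $n$, a setting then contains at most $\binom nk$ monomials of degree $2k$. This gives the lower bound in Eq. (3).

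### 2. Monomials with nearby indices

We separate modes by their binary digits, as in overlapping tomography [1,13]. Doing so normally costs logarithmic factors. Here that cost is absorbed by a geometric series, because indices that agree on many leading digits have few possible differences.

**Lemma 8.** *Identify the modes with distinct strings in $\mathbb F_2^h$, and let $0\le b\le h$. There is an explicit family of*
$$O\big((b+1)^{2k-1}2^{hk-b}+h^{2k-1}2^{h(k-1)}\big)\tag{B1}$$
*acyclic matchings that covers every target, except possibly those lying on $2k$ modes with pairwise distinct prefixes of length $b$.*

*Proof.* Choose the following data:

- an integer $0\le s\le k$;
- a tuple $I$ of $2k-1$ digit positions, with repetitions allowed;
- a function $g:\mathbb F_2^{2k-1}\to\{0,1,\dots,2s\}$;
- flavors $\alpha_1,\dots,\alpha_{2s}$ and shifts $t_1,\dots,t_s\in\mathbb F_2^h$.

Call $g(x_I)$ the *role* of mode $x$. Put a loop on each mode of role $0$. Pair $(x,\alpha_{2i-1})$ with $(y,\alpha_{2i})$ whenever $x$ has role $2i-1$, $y$ has role $2i$, and $x+y=t_i$. Each mode takes part in at most one pair, so the result is an acyclic matching.

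Any $m$ distinct strings are distinguished by at most $m-1$ positions, since one can repeatedly add a position that splits an unresolved class. Let $T$ be a target with $2s$ single modes, and choose $I$ to distinguish all modes met by $T$. Give the double modes role $0$ and the single modes roles $1,\dots,2s$, in any order. With the corresponding flavors and shifts, the matching covers $T$.

Targets meeting fewer than $2k$ modes have $s\le k-1$. Including all data with $s\le k-1$ gives the second term of Eq. (B1).

Now suppose $T$ meets $2k$ modes, two of which share their first $b$ digits. Let $D>b$ be the least length at which all $2k$ prefixes are distinct. We may choose $I$ among the first $D$ positions. By minimality, two of the modes share their first $D-1$ digits, and we give these roles $1$ and $2$. Then $t_1$ begins with $D-1$ zeros and has at most $2^{h-D+1}$ possible values.

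For each $D$ we therefore need $O(D^{2k-1}2^{hk-D})$ matchings. Summing over $D>b$ gives the first term of Eq. (B1). ∎

Taking $b=0$ and $h=\lceil\log_2n\rceil$ leaves no exceptions. This already proves $C(n,k)=O(n^k)$.

### 3. The lifting construction

Take $B\ge2k$ *base modes* and a prime $q>B^k$. Let $\mathcal R$ be the collection of $2k$-sets of base modes, and put
$$d=|\mathcal R|=\binom B{2k},\qquad G=\mathbb F_q^{\mathcal R}.$$
The coordinates of $x\in G$ are written $x(R)$. The *lifted modes* are the pairs $(p,x)$ with $p$ a base mode and $x\in G$, ordered first by $p$. Those with a given $p$ form a *block*.

Let $H$ be the matching of a chain on the base modes. For $t=(t_e)_{e\in H}\in G^H$, define its lift $H^t$ by replacing each pair $e=\{(p,\alpha),(p',\alpha')\}$ with the pairs
$$\big\{((p,x),\alpha),\ ((p',t_e-x),\alpha')\big\},\qquad x\in G.\tag{B2}$$
The mode graph of $H^t$ consists of $|G|$ disjoint paths, so $H^t$ is acyclic.

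We say that $H$ *spans* $R\in\mathcal R$ if some set $P_R$ of $k$ pairs of $H$ meets exactly the modes in $R$. This set is unique, because the symmetric difference of two distinct choices would contain a cycle. In particular, $H$ covers $T(R,\alpha)$ for at most one $\alpha$.

Realizing every value of $(t_e)_{e\in P_R}$ would take at least $|G|^k$ lifts. The next lemma saves a factor of $q$ by prescribing one checksum for each $R$. The prescribed values are arbitrary and need not be related to one another.

**Lemma 9.** *For any chain $H$ and any values $c_R\in\mathbb F_q$, $R\in\mathcal R$, there is a set $\mathcal C\subseteq G^H$ of size at most $|G|^k/q$ with the following property. Whenever $H$ spans $R$, every tuple $(t_e)_{e\in P_R}\in G^{P_R}$ satisfying*
$$\sum_{e\in P_R}t_e(R)=c_R\tag{B3}$$
*extends to an element of $\mathcal C$.*

*Proof.* For each $R$ we first choose vectors $v_e^R\in\mathbb F_q^k$, indexed by $e\in H$.

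If $H$ does not span $R$, take $v_e^R=(1,z_e,\dots,z_e^{k-1})$ with distinct $z_e\in\mathbb F_q$. Any $k$ of these vectors form a basis.

If $H$ spans $R$, assign to the pairs in $P_R$ the vectors
$$u_1,\ \dots,\ u_{k-1},\ -(u_1+\dots+u_{k-1}),\tag{B4}$$
where $u_1,\dots,u_k$ is the standard basis. For $k=1$ this list is the single zero vector. These vectors sum to zero, their last coordinates vanish, and any $k-1$ of them are independent.

Choose the remaining vectors one at a time, each outside the span of every $k-1$ vectors already chosen. This is possible because there are at most $\binom B{k-1}<q$ such spans, each with at most $q^{k-1}$ elements. By induction, any $k-1$ of the vectors remain independent, and every $k$-subset of $H$ other than $P_R$ receives a basis.

Now let $w=(w_R)_{R\in\mathcal R}$ range over the elements of $(\mathbb F_q^k)^{\mathcal R}$ satisfying the single equation
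$$\sum_{R\in\mathcal R}(w_R)_k=0.\tag{B5}$$
There are $q^{kd-1}=|G|^k/q$ choices. Let $\mathcal C$ consist of the resulting tuples
$$t_e(R)=v_e^R\cdot w_R+c_R/k,\qquad e\in H,\ R\in\mathcal R.\tag{B6}$$
Division by $k$ is allowed because $q$ is a prime larger than $k$.

Fix a spanned set $R$ and a tuple obeying Eq. (B3). We must solve Eq. (B6) for all $e\in P_R$ in every coordinate. For $R'\ne R$, the set $P_R$ does not span $R'$. Thus the vectors $v_e^{R'}$ with $e\in P_R$ form a basis, and the equations in coordinate $R'$ have a solution $w_{R'}$.

In coordinate $R$, the first $k-1$ vectors of Eq. (B4) fix the first $k-1$ entries of $w_R$. The remaining equation follows from Eq. (B3). The entry $(w_R)_k$ occurs in none of these equations, so we choose it to satisfy Eq. (B5). ∎

We next distribute the checksum values among the base chains. To handle number symmetry at the same time, we fix a nonempty set $F\subseteq\mathbb F_2^{2k}$. A family of matchings *$F$-covers* a $2k$-set of modes $R$ if there is a $\tau\in\mathbb F_2^{2k}$ such that $T(R,\alpha)$ is covered for every $\alpha\in F+\tau$.

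**Lemma 10.** *Let $H_1,\dots,H_L$ be base chains, with repetitions allowed, that cover each $T(R,\alpha)$ at least*
$$r=\min\{q,\ |F|\lceil q/4^k\rceil\}$$
*times. Then at most $(L/q)|G|^k$ acyclic matchings suffice to $F$-cover every set of $2k$ lifted modes lying in distinct blocks.*

*Proof.* Choose $\tau_c\in\mathbb F_2^{2k}$ for each $c\in\mathbb F_q$, using each vector at most $\lceil q/4^k\rceil$ times. A given $\alpha$ then lies in $F+\tau_c$ for at most $r$ values of $c$.

Fix $R$. For each $\alpha$, assign these values of $c$ to distinct indices $i$ such that $H_i$ covers $T(R,\alpha)$, and write $c_{i,R}$ for the value assigned to $i$. Different flavors use disjoint sets of indices, since a chain covers at most one flavor vector on $R$. Set any unassigned $c_{i,R}$ to zero.

After doing this for every $R$, apply Lemma 9 to each $H_i$ with the values $(c_{i,R})_R$, obtaining $\mathcal C_i$. Take all lifts $H_i^t$ with $t\in\mathcal C_i$. There are at most $(L/q)|G|^k$ of them.

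Consider lifted modes $\widetilde R=\{(p,x_p):p\in R\}$, and define their checksum by
$$c=\sum_{p\in R}x_p(R).$$
For $\alpha\in F+\tau_c$, there is an $i$ such that $H_i$ covers $T(R,\alpha)$ and $c_{i,R}=c$. For each pair $e\in P_R\subseteq H_i$, joining modes $p$ and $p'$, put $t_e=x_p+x_{p'}$. Then $\sum_{e\in P_R}t_e(R)=c_{i,R}$, so these shifts extend to some $t\in\mathcal C_i$. By Eq. (B2), $H_i^t$ covers $T(\widetilde R,\alpha)$. ∎

For $F=\mathbb F_2^{2k}$ we have $r=q$, and the cost is $(L/r)|G|^k$. The ratio $L/r$ is the analogue of the amortized cost $K_r/r$ in Ref. [4]. Lifting turns this amortized quantity into an actual number of circuits on a larger system.

### 4. Choice of parameters

**Proposition 11.** *Fix $k$ and a nonempty $F\subseteq\mathbb F_2^{2k}$. For large $n$, one can construct in polynomial time at most*
$$\big(1+O(\delta_n)\big)\,4^{-k}|F|\,\lambda_{n,k}^{-1}$$
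*acyclic matchings on $n$ modes that $F$-cover every $2k$-set of modes and cover every target meeting fewer than $2k$ modes.*

*Proof.* Let $B=2^b$ be the largest power of two with $B^{2k+2}\le\ln n$, and put $y=(n/B)^{1/d}$. Since $d\le B^{2k}/2$ and $\ln(n/B)\ge\frac12\ln n$, we have $y\ge e^{B^2}$.

For all large $x$, the interval $[x-x^{0.525},x]$ contains a prime [14]. We may therefore take a prime $q\in[y,y+y^{2/3}]$, which satisfies $q>B^k$ for large $n$. The number $n'=Bq^d$ of lifted modes obeys
$$n\le n'\le n\big(1+e^{-B^2/3}\big)^d=n\big(1+O(1/B)\big).\tag{B7}$$

For the base list, repeat the list of all $2^BB!$ chains until each $T(R,\alpha)$ is covered at least $r$ times. Equation (A1) and $r\le4^{-k}|F|q+4^k$ give
$$\frac Lq\le\frac{r/\pi_B+2^BB!}{q}\le\frac{|F|}{4^k}\frac{(2B)^k}{(2k-1)!!}+\frac{(8B)^k+2^BB!}{q}.$$
The last term is at most $1$ for large $n$, because $q\ge e^{B^2}$. By Eqs. (2) and (B7), Lemma 10 uses at most
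$$\big(1+O(1/B)\big)\frac{|F|}{4^k}\frac{(2n')^k}{(2k-1)!!}=\big(1+O(1/B)\big)\frac{|F|}{4^k}\lambda_{n,k}^{-1}\tag{B8}$$
matchings.

Next encode each lifted mode by $b$ bits for its block, followed by $\lceil\log_2|G|\rceil$ bits for its position. The total length $h$ satisfies $2^h<2n'$. Lemma 8 covers every target that does not meet $2k$ distinct blocks, using
$$O\!\left(\frac{n^k(\log B)^{2k-1}}B+n^{k-1}(\log n)^{2k-1}\right)\tag{B9}$$
further matchings. Since $B>\frac12(\ln n)^{1/(2k+2)}$, this is $O(\delta_n n^k)$, and $1/B=O(\delta_n)$.

Finally, keep any $n$ of the lifted modes, in their inherited order, and delete every pair that touches another mode. This preserves acyclicity and the coverage of targets on the retained modes.

The prime, the base list, the vectors in Lemma 9, and all the matchings are found by enumerating sets of size polynomial in $n$ for fixed $k$. ∎

Taking $F=\mathbb F_2^{2k}$ and applying Lemma 5 completes the proof of Theorem 2.

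## C. Computations with particle-number symmetry

This section proves Theorem 3. We first choose a smaller flavor set $F$, and then show by a dimension count that the resulting schedule is asymptotically optimal.

### 1. Reconstruction from a subset of flavors

Fix $R=\{p_1<\dots<p_{2k}\}$. For $\eta\in\mathbb F_2^{2k}$, let $A_\eta$ be the ordered product whose $i$th factor is $a_{p_i}^\dagger$ if $\eta_i=1$ and $a_{p_i}$ otherwise. If $[\rho,N]=0$, then $\operatorname{tr}(A_\eta\rho)=0$ unless $\eta$ has weight $k$. Equation (1) gives
$$\operatorname{tr}\big(\Gamma_{T(R,\alpha)}\rho\big)=\omega_\alpha\sum_{|\eta|=k}(-1)^{\alpha\cdot\eta}\operatorname{tr}(A_\eta\rho),\tag{C1}$$
where $\omega_\alpha$ is a known phase.

The $4^k\times\binom{2k}k$ matrix with entries $(-1)^{\alpha\cdot\eta}$ has nonzero orthogonal columns. Hence some set $F$ of $\binom{2k}k$ rows forms an invertible matrix. Replacing $F$ by $F+\tau$ multiplies column $\eta$ by $(-1)^{\tau\cdot\eta}$, so every translate also gives an invertible matrix.

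The expectations on any translate of $F$ therefore determine those of all $4^k$ flavor vectors, with coefficients bounded in terms of $k$. Apply Proposition 11 and Lemma 5 with this $F$. Targets meeting fewer than $2k$ modes are measured directly, and the others are recovered from Eq. (C1). The upper bound in Eq. (4) follows from
$$4^{-k}\binom{2k}k\lambda_{n,k}^{-1}=\big(1+O(1/n)\big)\binom nk.$$

### 2. The dimension bound

Define
$$\mathcal N(O)=\frac1{2\pi}\int_0^{2\pi}e^{i\theta N}Oe^{-i\theta N}\,d\theta.$$
This is the Hilbert–Schmidt orthogonal projection onto the operators commuting with $N$. It preserves Majorana degree, because conjugation by $e^{i\theta N}$ rotates the Majorana operators orthogonally.

The complex span of the degree-$2k$ monomials transforms as $\bigwedge^{2k}(V_+\oplus V_-)$, where $V_+$ and $V_-$ are the spans of the creation and annihilation operators. Its invariant part is $\bigwedge^kV_+\otimes\bigwedge^kV_-$. The Hermitian operators $\mathcal N(\Gamma_T)$ with $|T|=2k$ therefore span a real space of dimension $\binom nk^2$.

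Suppose a schedule of $K$ settings determines the targets on all states commuting with $N$. Let $W$ be the real span of $\mathcal N(\Gamma_S)$ over all measured monomials of every degree, including the identity. We claim that $W$ contains $\mathcal N(\Gamma_T)$ for each target $T$.

If not, let $\Delta\ne0$ be the component of $\mathcal N(\Gamma_T)$ orthogonal to $W$. It is Hermitian and traceless, and it commutes with $N$. For every measured $S$,
$$\operatorname{tr}(\Delta\Gamma_S)=\operatorname{tr}\big(\Delta\,\mathcal N(\Gamma_S)\big)=0,$$
whereas $\operatorname{tr}(\Delta\Gamma_T)=\operatorname{tr}\Delta^2>0$. For small $\epsilon>0$, the operators $2^{-n}1\pm\epsilon\Delta$ are states commuting with $N$. Their outcome distributions agree, since outcome projectors are linear combinations of measured monomials. Their expectations of $\Gamma_T$ differ, which is a contradiction.

The degree-$2k$ part of $W$ thus has dimension $\binom nk^2$. Since $\mathcal N$ preserves degree, that part is spanned by the images of measured monomials of degree $2k$. By Sec. B.1 there are at most $K\binom nk$ of these. Hence $K\ge\binom nk$, which completes the proof of Theorem 3.

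## D. Computations with the reweighted ensemble

This section proves Theorem 4. Let $p_T$ be the probability that a circuit from a Clifford ensemble measures $\Gamma_T$. The shadow channel multiplies $\Gamma_T$ by $p_T$. Its estimator is $\pm p_T^{-1}$ when $\Gamma_T$ is measured and zero otherwise, so the squared shadow norm is $p_T^{-1}$.

A circuit from $\mathcal W_{n,k}$ implements loops on the marked modes and a uniform chain on the others. We bound the probability that this matching covers $T$.

**Lemma 12.** *Suppose $T$ has $2s$ single modes and $m$ double modes. The number of acyclic matchings without loops whose pairs partition $T$ is*
$$A(s,m)=(2s-1)!!\,2^m s^{\overline m}.$$
*These numbers satisfy*
$$\sum_{z=0}^m\binom mz(2z-1)!!\,A(s,m-z)=(2s+2m-1)!!.\tag{D1}$$

*Proof.* First pair the single modes, in one of $(2s-1)!!$ ways. Then insert the double modes in a fixed order. After $i$ insertions there are $s+i$ pairs, and the next mode subdivides one of them in either of two orientations. Deleting that mode and joining its two partners reverses the step. This proves the formula for $A$.

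Equation (D1) follows from $(2z-1)!!=2^z(\tfrac12)^{\overline z}$ and the Vandermonde identity
$$\sum_z\binom mz(\tfrac12)^{\overline z}s^{\overline{m-z}}=(s+\tfrac12)^{\overline m}.\qquad∎$$

Let $T$ be as in the lemma, with $j=s+m\le k$. It meets $\nu=2s+m\le2k$ modes. Put $\beta=n-2k+1$, so that $\zeta$ has the beta distribution with parameters $\frac12$ and $\beta$.

Choose $z$ of the double modes. The probability that these are marked and the other $\nu-z$ modes of $T$ are unmarked is
$$\mathbb E\big[\zeta^z(1-\zeta)^{\nu-z}\big]=\frac{(\frac12)^{\overline z}\,\beta^{\overline{\nu-z}}}{(\beta+\frac12)^{\overline\nu}}.\tag{D2}$$
Condition on any complete marking of this kind. The chain has at most $n-z$ modes. By Lemmas 6 and 12, it covers the rest of $T$ with probability at least
$$\frac{A(s,m-z)}{2^{j-z}(n-z)^{\underline{j-z}}}=\frac{2^z\,n^{\underline z}\,A(s,m-z)}{2^j\,n^{\underline j}}.\tag{D3}$$

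Since $\beta+\nu-1\le n$, we have $\beta^{\overline{\nu-z}}\,n^{\underline z}\ge\beta^{\overline\nu}$. Multiply Eqs. (D2) and (D3), sum over the disjoint choices of marked double modes, and apply Eq. (D1). This gives
$$p_T\ge\frac{(2j-1)!!}{2^jn^{\underline j}}\,\frac{\beta^{\overline\nu}}{(\beta+\frac12)^{\overline\nu}}
=\lambda_{n,j}\prod_{i=n-j+1}^{n}\frac{2i-1}{2i}\ \prod_{i=\beta}^{\beta+\nu-1}\frac{2i}{2i+1}.$$
Every factor in the two products is less than one, so we may extend them to $j=k$ and $\nu=2k$. The factors with $i>n-k$ then telescope. For the others we use $\frac{2i}{2i+1}\ge\sqrt{\frac{2i-1}{2i+1}}$, obtaining
$$\frac{p_T}{\lambda_{n,j}}\ge\frac{2n-2k+1}{2n+1}\prod_{i=n-2k+1}^{n-k}\frac{2i}{2i+1}\ge\frac{2n-2k+1}{2n+1}\sqrt{\frac{2n-4k+1}{2n-2k+1}}=\frac1{\kappa_{n,k}}.$$
This proves Theorem 4.

## E. Random schedule bounds

We prove Proposition 1 by a coupon-collector argument. A uniform Gaussian Clifford setting measures exactly the unions of pairs in a uniform perfect matching of the $2n$ labels. A given set of size $2j$ is therefore measured with probability $\lambda_{n,j}$. Write $\lambda=\lambda_{n,k}$ and fix $0<\epsilon<1$.

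For the upper bound, take $K=\lceil(2k+\epsilon)\lambda^{-1}\ln n\rceil$ draws. For $n\ge2k$, each draw measures each target with probability at least $\lambda$. A given target appears fewer than $r$ times with probability at most
$$\sum_{i<r}(K\lambda)^ie^{-\lambda(K-r)}=n^{-2k-\epsilon+o(1)}.$$
A union bound over the $O(n^{2k})$ targets gives $\Pr[K_r>K]\to0$.

For the lower bound, take $K=\lfloor(2k-\epsilon)\lambda^{-1}\ln n\rfloor$, and let $X$ count the degree-$2k$ monomials never measured. Since $K\lambda^2\to0$,
$$\mathbb EX=\binom{2n}{2k}(1-\lambda)^K=\Theta(n^\epsilon).$$
If a matching covers two distinct $2k$-sets, it also covers their union, which must then have even size between $2k+2$ and $4k$. This has probability $O(n^{-k-1})=O(\lambda/n)$. Both sets are therefore missed in all $K$ draws with probability at most
$$\big(1-2\lambda+O(\lambda/n)\big)^K\le(1-\lambda)^{2K}e^{O((\ln n)/n)}.$$
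It follows that $\mathbb EX^2\le\mathbb EX+(1+o(1))(\mathbb EX)^2$. Chebyshev's inequality gives $\Pr[X=0]\to0$, so $K_r\ge K_1>K$ with probability tending to one. ∎
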